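\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{algo}{Algorithm}
\newcommand{\bs}{\boldsymbol}
\newcommand{\up}[1]{\lceil #1\rceil}
\newcommand{\tr}{^{\mathsf T}}
\newcommand{\cT}{\mathcal T}
\newcommand{\cP}{\mathcal P}
\newcommand{\cC}{\mathcal C}
\newcommand{\cL}{\mathcal L}

\title{A Short Proof of the Bounds on the Value of Risk-Averse Multistage
Stochastic Programming in Capacity Planning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the gap between two-stage and multistage capacity planning under
expected conditional risk measures. Yu and Shen bounded this gap from below
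and above by solving two auxiliary integer programs and their linear
relaxations. We prove the same bounds without auxiliary programs. In terms of
installed capacity, the two models are a single model with two different
preorders on the scenario tree. One inequality, proved in a few lines, compares
any two such models, and each bound is an instance of it. In particular, the
upper bound is a lower bound with the two models interchanged. The argument
uses only that the objective is nondecreasing in capacity. It also yields
sharper bounds and a short proof of the guarantee for the approximation
algorithm of Yu and Shen.
\end{abstract}

\noindent{\bf Keywords:} Capacity planning; value of multistage stochastic
programming; risk-averse optimization; preorders; approximation algorithms

\section{Introduction}

Capacity planning decides how much equipment to install, and when, before
future demand is known. It arises in semiconductor tool purchasing
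\citep{HA09}, power generation \citep{ZAS18} and electric vehicle charging
\citep{YS24}. A two-stage model fixes all purchases in advance, whereas a
multistage model lets them depend on the demand seen so far. The second model
gives better plans but is harder to solve. It is therefore useful to estimate
the difference between their optimal values, called the value of multistage
stochastic programming (VMS), without solving it.

In this paper, we give a simpler proof of the main result of \citet{YS24},
namely the lower and upper bounds on the VMS in their Theorems 1 and 2 and
Corollary 1. The objective is an expected conditional risk measure (ECRM) in
the sense of \citet{HP16}, built from expectation and Conditional
Value-at-Risk (CVaR). We recover the same expressions under the same
hypotheses.

\citet{HA09} bounded the risk-neutral VMS by fixing the allocation decisions
and analyzing the lot-sizing problem that remains. \citet{ZAS18} and
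\citet{BAG19} derived related bounds for partially adaptive plans, and
\citet{WER26} studied plans with a limited number of revisions. In the
risk-averse setting, \citet{MACA18} used monotonicity and homogeneity of the
risk measure to bound the VMS in unit commitment, and \citet{YS21} obtained
lower bounds for facility location under ECRMs. Approximation schemes based on
the linear programming (LP) relaxation were analyzed by \citet{AS03},
\citet{HA09} and \citet{TH15}.

The only earlier proof that we know of the bounds considered here is that of
\citet{YS24}. It introduces one auxiliary integer program for each model and
solves both exactly, through separate feasibility and optimality arguments
(their Proposition 2). It also needs the solutions of the two LP relaxations of
these programs, and it derives each bound from a different pair of the four
optimal values. Our proof is simpler in three respects. First, it treats the
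two models at once, because they differ only in a preorder on the nodes.
Second, it defines and solves no auxiliary program: a one-sided estimate for
each model is enough. Third, it never uses that one model is a restriction of
the other, so the upper bound needs no argument of its own. We also shorten the
analysis of their approximation algorithm, which no longer involves differences
of nested maxima or Value-at-Risk.

Several ingredients are not ours. Fixing the allocations is due to
\citet{HA09}. Fixing the CVaR excess variables as well, and the formulas in
which the bounds are stated, are due to \citet{YS21,YS24}, and each of our two
estimates has a counterpart inside the proof of their Proposition 2. That a
running maximum is the least nondecreasing majorant is classical; see
\citet{CV72} for least elements in general. Paying for rounding with one extra
unit at the root appears in \citet{TH15}, who build on \citet{HA09}. Our
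contribution is the reduction of all three bounds to one symmetric inequality.
No result from these papers is used in the proofs.

Section \ref{sec:model} puts the two models in a common form.
Section \ref{sec:value} derives the bounds, Section \ref{sec:approx} treats the
approximation algorithm, and Section \ref{sec:end} concludes. Proofs are in
Appendix \ref{app:proofs} and the computations for the examples are in
Appendix \ref{app:examples}. Vectors and matrices are set in bold,
$\bs 1$ is the all-ones vector, and inequalities, maxima and ceilings of
vectors are componentwise.

\section{Problem Formulations}\label{sec:model}

There are $T$ periods, $M$ facilities and $N$ customer sites. In period $t$, a
unit of capacity at facility $i$ costs $f_{ti}\ge0$ to maintain and serves
$h_{ti}>0$ units of demand. Serving a unit of demand at site $j$ from
facility $i$ costs $c_{tij}\ge0$. An allocation $\bs y=(y_{ij})\ge\bs0$
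delivers $(\bs A_t\bs y)_j=\sum_i y_{ij}$ to site $j$ and places the load
$(\bs B_t\bs y)_i=\sum_j y_{ij}/h_{ti}$ on facility $i$.

\subsection{The Scenario Tree}

Demand evolves on a finite tree $\cT$ with root $1$. The nodes of period $t$
form the set $\cT_t$, and $\cL=\cT_T$ is the set of leaves. Node $n$ has period
$t_n$, parent $a(n)$, children $\cC(n)$, demand $\bs d_n\ge\bs0$ and
probability $p_n$, where $p_1=1$ and $\sum_{m\in\cC(n)}p_m=p_n$ for
$n\notin\cL$. The path from the root to $n$, with both ends included, is
$\cP(n)$.

\subsection{The Risk-Averse Two-Stage and Multistage Models}

At node $n$ the planner buys $\bs x_n$ and allocates $\bs y_n$. The installed
capacity is $\bs s_n=\sum_{m\in\cP(n)}\bs x_m$, and the cost is
$g_n=\bs f_{t_n}\tr\bs s_n+\bs c_{t_n}\tr\bs y_n$. Given risk parameters
$\lambda_t\in[0,1]$ and $\alpha_t\in(0,1)$, the multistage model is
\begin{subequations}\label{eq:model}
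\begin{align}
z^{MS}=\min_{\bs x,\bs y,\bs\eta,\bs u}\quad
& g_1+\sum_{n\ne1}p_n\Big[(1-\lambda_{t_n})g_n
 +\lambda_{t_n}\Big(\eta_{a(n)}+\frac{u_n}{1-\alpha_{t_n}}\Big)\Big]
 \label{eq:obj}\\
\text{s.t.}\quad
& \bs A_{t_n}\bs y_n=\bs d_n,\ \ \bs y_n\ge\bs0\quad(n\in\cT),
 \qquad u_n\ge0\quad(n\ne1),\label{eq:yu}\\
& \bs B_{t_n}\bs y_n\le\bs s_n\quad(n\in\cT),\label{eq:load}\\
& \eta_{a(n)}+u_n\ge g_n\quad(n\ne1),\label{eq:risk}\\
& \bs x_n\in\mathbb Z_+^M\quad(n\in\cT).\label{eq:x}
\end{align}
\end{subequations}
The variables $\eta_n$ ($n\notin\cL$) and $u_n$ ($n\ne1$) come from the
minimization formula for CVaR of \citet{RU02}. The total coefficient of
$\eta_n$ in \eqref{eq:obj} is $p_n\lambda_{t_n+1}$. The two-stage model, with
value $z^{TS}$, adds the requirement that $\bs x_n$ depend only on $t_n$. These
are Models (8) and (9) of \citet{YS24}, and the quantity to be bounded is
${\rm VMS_R}=z^{TS}-z^{MS}$.

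\subsection{A Common Form of the Two Models}

We take $\bs s$ as the variable in place of $\bs x$, so that $\bs x_1=\bs s_1$
and $\bs x_n=\bs s_n-\bs s_{a(n)}$. Then $\bs x$ is integer exactly when
$\bs s$ is, and $\bs x$ depends only on the period exactly when $\bs s$ does.
Since \eqref{eq:load} gives $\bs s_1\ge\bs0$, the condition $\bs x\ge\bs0$ says
that $\bs s$ is nondecreasing along paths. Thus each model asks that $\bs s$ be
nondecreasing for a preorder, that is, a reflexive and transitive relation:
\[
m\preceq_{MS}n\iff m\in\cP(n),\qquad\qquad m\preceq_{TS}n\iff t_m\le t_n.
\]
The variable $\eta_n$ has a nonnegative cost and is constrained only by
\eqref{eq:risk}, so we give it its least feasible value,
\begin{equation}\label{eq:eta}
\eta_n(\bs s,\bs y,\bs u)=\max_{m\in\cC(n)}
\big\{\bs f_{t_m}\tr\bs s_m+\bs c_{t_m}\tr\bs y_m-u_m\big\}.
\end{equation}
Let $J(\bs s,\bs y,\bs u)$ be the resulting value of \eqref{eq:obj}. It is
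nondecreasing in $\bs s$, because every $g_n$ and $\eta_n$ is. For
$K\in\{TS,MS\}$, model $K$ now reads
\begin{equation}\label{eq:common}
z^K=\min\big\{J(\bs s,\bs y,\bs u):\ \eqref{eq:yu},\ \eqref{eq:load},\ \
\bs s_m\le\bs s_n\text{ whenever }m\preceq_K n,\ \ \bs s\text{ integer}\big\}.
\end{equation}
Its LP relaxation drops the last condition. Every optimal solution in the
original variables gives an optimal $(\bs s,\bs y,\bs u)$, both for the model
and for its relaxation.

\section{Bounds on the Value of Risk-Averse Multistage Capacity Planning}
\label{sec:value}

We state the comparison inequality in Section \ref{sec:compare} and read off
the lower and upper bounds in Sections \ref{sec:lower} and \ref{sec:upper}.
Section \ref{sec:sharper} records a refinement that is not needed for them.

\subsection{A Comparison Inequality}\label{sec:compare}

Fix $(\bs y,\bs u)$ and omit it from the arguments of $J$ and $\eta_n$. Define
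the \emph{peak load} of model $K$ by
\[
\bs e^K_n=\max_{m\preceq_K n}\bs B_{t_m}\bs y_m .
\]
For two capacity plans $\bs r$ and $\bs r'$, let
$\Delta(\bs r,\bs r')=J(\bs r)-J(\bs r')$. By \eqref{eq:obj},
\begin{equation}\label{eq:delta}
\Delta(\bs r,\bs r')=\bs f_1\tr(\bs r_1-\bs r'_1)
+\sum_{n\ne1}p_n(1-\lambda_{t_n})\bs f_{t_n}\tr(\bs r_n-\bs r'_n)
+\sum_{n\notin\cL}p_n\lambda_{t_n+1}\big(\eta_n(\bs r)-\eta_n(\bs r')\big).
\end{equation}

\begin{proposition}\label{prop:compare}
Let $K,K'\in\{TS,MS\}$. Suppose either that $(\bs s,\bs y,\bs u)$ is optimal
for model $K$ and $\bs r=\up{\bs e^K}$, or that it is optimal for the LP
relaxation of model $K$ and $\bs r=\bs e^K$. Then
\[
z^K-z^{K'}\ \ge\ \Delta\big(\bs r,\up{\bs e^{K'}}\big).
\]
\end{proposition}

The reason is that $\bs r$ lies below the optimal plan $\bs s$, while
$\up{\bs e^{K'}}$ is feasible for model $K'$.

\subsection{Lower Bounds on ${\rm VMS_R}$}\label{sec:lower}

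The two cases of Proposition \ref{prop:compare} with $(K,K')=(TS,MS)$ give the
two lower bounds.

\begin{theorem}[Yu and Shen, 2024, Theorem 1]\label{thm:lower}
Let $(\bs y,\bs u)$ come from any optimal solution of the two-stage model, and
put $\eta_n^{K}=\eta_n(\up{\bs e^{K}})$. Then
${\rm VMS_R}\ge{\rm VMS_R^{LB}}\ge0$, where
\begin{align*}
{\rm VMS_R^{LB}}={}&\sum_{n\ne1}p_n(1-\lambda_{t_n})\bs f_{t_n}\tr
\Big(\max_{m\in\cP(n)}\big\lceil\max_{l\in\cT_{t_m}}\bs B_{t_l}\bs y_l\big\rceil
-\max_{m\in\cP(n)}\up{\bs B_{t_m}\bs y_m}\Big)\\
&+\sum_{n\notin\cL}p_n\lambda_{t_n+1}\big(\eta_n^{TS}-\eta_n^{MS}\big).
\end{align*}
\end{theorem}

\begin{corollary}[Yu and Shen, 2024, Corollary 1]\label{cor:lp}
If $(\bs y,\bs u)$ comes from any optimal solution of the LP relaxation of the
two-stage model, then
${\rm VMS_R}\ge{\rm VMS_R^{LB1}}:=\Delta(\bs e^{TS},\up{\bs e^{MS}})$.
\end{corollary}

\subsection{Upper Bound on ${\rm VMS_R}$}\label{sec:upper}

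Interchanging the two models in Corollary \ref{cor:lp} gives the upper bound.

\begin{theorem}[Yu and Shen, 2024, Theorem 2]\label{thm:upper}
If $(\bs y,\bs u)$ comes from any optimal solution of the LP relaxation of the
multistage model, then
${\rm VMS_R}\le{\rm VMS_R^{UB}}:=\Delta(\up{\bs e^{TS}},\bs e^{MS})$.
\end{theorem}

\begin{remark}
\citet{YS24} state each bound through vectors $\bs x^{TS},\bs x^{MS}$ and
$\bs\eta^{TS},\bs\eta^{MS}$. The former are the parent-to-child increments of
the two arguments of $\Delta$, and the latter are the values of \eqref{eq:eta}
at those arguments. Hence \eqref{eq:delta} reproduces their expressions term by
term.
\end{remark}

\begin{example}[Yu and Shen, 2024, Example 1]\label{ex:tight}
Take $M=N=1$, $T=2$, $h=50$, $\alpha_2=1/2$, $\lambda_2=\lambda$ and unit costs
$f$ and $c$. The demand is $0$ at the root and then $50$ or $150$ with equal
probability. Here ${\rm VMS_R^{LB}}={\rm VMS_R}=(1-\lambda)f$, so
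Theorem \ref{thm:lower} is tight.
\end{example}

\subsection{Sharper Bounds and Other Risk Measures}\label{sec:sharper}

The bounds above keep $\bs u$ fixed when the capacity changes. They can only
improve if plans are evaluated by the ECRM itself, which is
$\mathbb F(\bs r)=\inf_{\bs u'\ge\bs0}J(\bs r,\bs y,\bs u')$.

\begin{corollary}\label{cor:sharp}
In the setting of Proposition \ref{prop:compare},
\[
z^K-z^{K'}\ \ge\ \mathbb F(\bs r)-\mathbb F\big(\up{\bs e^{K'}}\big)
\ \ge\ \Delta\big(\bs r,\up{\bs e^{K'}}\big).
\]
\end{corollary}

In Example \ref{ex:tight}, this replaces the upper bound $(1+\lambda)f$
computed by \citet{YS24} with the exact value $(1-\lambda)f$.

\begin{remark}
The proof of Proposition \ref{prop:compare} uses no property of $J$ except that
it is nondecreasing in $\bs s$. With $\Delta$ defined as the difference of
objective values, the three bounds therefore hold for every monotone risk
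measure of the node costs. This includes nested risk measures, which
\citet{YS24} mention as a direction for further work.
\end{remark}

\section{The Approximation Algorithm}\label{sec:approx}

In terms of installed capacity, the algorithm of \citet{YS24} for model
$K\in\{TS,MS\}$ is as follows.

\begin{algo}\label{alg}
Compute an optimal solution $(\bs s^0,\bs y^0,\bs\eta^0,\bs u^0)$ of the LP
relaxation. If $\bs s^0$ is integer, return this solution, which is optimal.
Otherwise perform the following steps for $k=0,1,\dots$, stopping after any
positive number of iterations.
\begin{enumerate}
\item[(a)] Set $\bs s^{k+1}=\up{\bs e^K}$, with the peak load computed from
$\bs y^k$, and set $\eta_n^{k+1}=\eta_n(\bs s^{k+1},\bs y^k,\bs u^k)$.
\item[(b)] With $(\bs s^{k+1},\bs\eta^{k+1})$ fixed, let
$(\bs y^{k+1},\bs u^{k+1})$ minimize \eqref{eq:obj} subject to
\eqref{eq:yu}--\eqref{eq:risk}. This problem splits into one LP for each node.
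\end{enumerate}
\end{algo}

Let $Z_k$ be the value of \eqref{eq:obj} at the $k$th iterate. Write
$f_{t,\max}$, $f_{t,\min}$ and $c_{t,\min}$ for the extreme entries of
$\bs f_t$ and $\bs c_t$. Put $M_{\min}=\up{\bs1\tr\bs d_1/\max_i h_{1i}}$, and
let $D_t=\sum_{n\in\cT_t}p_n\bs1\tr\bs d_n$ be the expected total demand in
period $t$.

\begin{theorem}\label{thm:approx}
For $k\ge1$, the $k$th iterate of Algorithm \ref{alg} is feasible for model
$K$, and
\[
z^K\le Z_{k+1}\le Z_k\le z^K+\sum_{t=1}^T\bs f_t\tr\bs1 .
\]
Moreover, whenever the denominator on the right is positive,
\begin{equation}\label{eq:ratio}
\frac{Z_k}{z^K}\le1+\frac{M\sum_{t=1}^Tf_{t,\max}}
{M_{\min}\sum_{t=1}^Tf_{t,\min}+\sum_{t=1}^Tc_{t,\min}D_t}.
\end{equation}
\end{theorem}

This contains Propositions 3 and 4 and Theorem 4 of \citet{YS24}. Their ratio
has $\min_{n\in\cT_t}\bs1\tr\bs d_n$, which is at most $D_t$, in place of
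$D_t$.

\begin{corollary}\label{cor:asym}
If $M$ is fixed, $f_{t,\max}$ is bounded and $c_{t,\min}D_t\to\infty$ as
$t\to\infty$, then the approximation ratio of Algorithm \ref{alg} tends to $1$
as $T\to\infty$.
\end{corollary}

Corollary 2 of \citet{YS24} assumes costs $O(1)$ and minimum demand $O(t)$, and
its proof treats the orders of $c_{t,\min}$ and of the demand as exact. With
that reading it follows from Corollary \ref{cor:asym}. Upper bounds alone would
not suffice, as the next example shows.

\begin{example}\label{ex:growth}
Take a single scenario with $M=N=2$, $\lambda_t=0$, $f_{ti}=1$, $h_{ti}=t$ and
demand $t/2$ at each site in period $t$. Let $c_{tij}=0$ for $i=j$ and
$c_{tij}=1/t$ otherwise. Then $Z_k/z^K\ge4/3$ for all $T$ and all $k\ge1$.
\end{example}

\section{Conclusion}\label{sec:end}

We wrote two-stage and multistage capacity planning as one model with two
preorders and obtained the three bounds of \citet{YS24} from one inequality.
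The two facts behind it also give their approximation guarantee.

The argument depends on costs being charged on installed capacity. With
one-time purchase costs, as in \citet{HA09}, owning more capacity early can
lower the total cost, so the objective need not be nondecreasing in $\bs s$.
Our proof does not cover that case, and it would be interesting to find an
equally short one that does.

\begin{thebibliography}{99}

\bibitem[Ahmed and Sahinidis(2003)]{AS03}
Ahmed, S. and Sahinidis, N.~V. (2003). An approximation scheme for stochastic
integer programs arising in capacity expansion. \emph{Operations Research},
51(3):461--471.

\bibitem[Basciftci et~al.(2019)]{BAG19}
Basciftci, B., Ahmed, S., and Gebraeel, N. (2019). Adaptive two-stage
stochastic programming with an application to capacity expansion planning.
arXiv:1906.03513.

\bibitem[Cottle and Veinott(1972)]{CV72}
Cottle, R.~W. and Veinott, A.~F., Jr. (1972). Polyhedral sets having a least
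element. \emph{Mathematical Programming}, 3:238--249.

\bibitem[Homem-de-Mello and Pagnoncelli(2016)]{HP16}
Homem-de-Mello, T. and Pagnoncelli, B.~K. (2016). Risk aversion in multistage
stochastic programming: A modeling and algorithmic perspective. \emph{European
Journal of Operational Research}, 249(1):188--199.

\bibitem[Huang and Ahmed(2009)]{HA09}
Huang, K. and Ahmed, S. (2009). The value of multistage stochastic programming
in capacity planning under uncertainty. \emph{Operations Research},
57(4):893--904.

\bibitem[Mahmuto\u{g}ullar{\i} et~al.(2018)]{MACA18}
Mahmuto\u{g}ullar{\i}, A.~\.{I}., Ahmed, S., \c{C}avu\c{s}, \"{O}., and
Akt\"{u}rk, M.~S. (2018). The value of multi-stage stochastic programming in
risk-averse unit commitment under uncertainty. arXiv:1808.00999.

\bibitem[Rockafellar and Uryasev(2002)]{RU02}
Rockafellar, R.~T. and Uryasev, S. (2002). Conditional value-at-risk for
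general loss distributions. \emph{Journal of Banking \& Finance},
26(7):1443--1471.

\bibitem[Taghavi and Huang(2015)]{TH15}
Taghavi, M. and Huang, K. (2015). A multi-stage stochastic programming approach
for network capacity expansion with multiple sources of capacity.
arXiv:1511.01922.

\bibitem[Wang et~al.(2026)]{WER26}
Wang, C., Estes, A.~S., and Richard, J.-P.~P. (2026). Balancing adaptability
and predictability: $K$-revision multistage stochastic programming.
arXiv:2601.12166.

\bibitem[Yu and Shen(2021)]{YS21}
Yu, X. and Shen, S. (2021). On the value of multistage risk-averse stochastic
facility location with or without prioritization. arXiv:2105.11005.

\bibitem[Yu and Shen(2024)]{YS24}
Yu, X. and Shen, S. (2024). On the value of risk-averse multistage stochastic
programming in capacity planning. \emph{INFORMS Journal on Computing},
doi:10.1287/ijoc.2023.0396. Statement numbers refer to arXiv:2411.01370.

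\bibitem[Zou et~al.(2018)]{ZAS18}
Zou, J., Ahmed, S., and Sun, X.~A. (2018). Partially adaptive stochastic
optimization for electric power generation expansion planning. \emph{INFORMS
Journal on Computing}, doi:10.1287/ijoc.2017.0782.

\end{thebibliography}

\appendix

\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Proposition \ref{prop:compare}]
For $m\preceq_K n$, feasibility gives $\bs B_{t_m}\bs y_m\le\bs s_m\le\bs s_n$.
Maximizing over $m$ yields
\begin{equation}\label{eq:below}
\bs e^K\le\bs s ,
\end{equation}
and hence $\up{\bs e^K}\le\bs s$ if $\bs s$ is integer. In both cases
$\bs r\le\bs s$, so $J(\bs r)\le J(\bs s)\le z^K$.

The plan $\bs e^{K'}$ satisfies \eqref{eq:load} because $\preceq_{K'}$ is
reflexive, and it is nondecreasing for $\preceq_{K'}$ because $\preceq_{K'}$ is
transitive. Rounding up preserves both properties, so
\begin{equation}\label{eq:feasible}
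(\up{\bs e^{K'}},\bs y,\bs u)\text{ is feasible for model }K'.
\end{equation}
Thus $z^{K'}\le J(\up{\bs e^{K'}})$. Subtract this from $z^K\ge J(\bs r)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}, Corollary \ref{cor:lp} and
Theorem \ref{thm:upper}]
Apply Proposition \ref{prop:compare} with $(K,K')=(TS,MS)$ for the lower
bounds. For the upper bound, apply its LP case with $(K,K')=(MS,TS)$ and change
signs. The expression in Theorem \ref{thm:lower} is \eqref{eq:delta} at
$(\up{\bs e^{TS}},\up{\bs e^{MS}})$, since ceilings commute with finite maxima
and $\bs e_1^{TS}=\bs e_1^{MS}$. It is nonnegative because
$\bs e^{TS}\ge\bs e^{MS}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sharp}]
By the argument for \eqref{eq:feasible}, for every $\bs u'\ge\bs0$ the point
$(\bs r,\bs y,\bs u')$ is feasible for the problem that $(\bs s,\bs y,\bs u)$
solves. Hence $J(\bs s)\le\mathbb F(\bs r)\le J(\bs r)\le J(\bs s)$, so
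$\mathbb F(\bs r)=J(\bs r)\le z^K$. Likewise \eqref{eq:feasible} holds with any
$\bs u'\ge\bs0$ in place of $\bs u$, so
$z^{K'}\le\mathbb F(\up{\bs e^{K'}})\le J(\up{\bs e^{K'}})$. Subtracting gives
both inequalities.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:approx}]
Facts \eqref{eq:below} and \eqref{eq:feasible} use only feasibility for the
relaxation, so they apply to each iterate in turn. By \eqref{eq:feasible},
$(\bs y^k,\bs u^k)$ is feasible in step (b), and the next iterate is feasible
for model $K$. By \eqref{eq:below}, $\bs s^{k+1}\le\up{\bs s^k}$. Therefore
\[
z^K\le Z_{k+1}\le J(\bs s^{k+1},\bs y^k,\bs u^k)
\le J(\up{\bs s^k},\bs y^k,\bs u^k).
\]
For $k\ge1$, the plan $\bs s^k$ is integer and the right side is at most $Z_k$.
For $k=0$, use $\up{\bs s^0}\le\bs s^0+\bs1$. Adding $\bs1$ to the capacity at
every node raises both $g_n$ and $\eta_{a(n)}$ by $\bs f_{t_n}\tr\bs1$, so it
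raises $J$ by $\sum_t\bs f_t\tr\bs1$. Since
$J(\bs s^0,\bs y^0,\bs u^0)\le z^K$, we get $Z_1\le z^K+\sum_t\bs f_t\tr\bs1$.

Now take an optimal solution of model $K$. By \eqref{eq:risk} and $u_n\ge0$,
each square bracket in \eqref{eq:obj} is at least $g_n$. Summing
\eqref{eq:load} over facilities at the root and using integrality gives
$\bs1\tr\bs s_n\ge\bs1\tr\bs s_1\ge M_{\min}$. Also
$\bs1\tr\bs y_n=\bs1\tr\bs d_n$. Thus
\[
z^K\ge\sum_{n\in\cT}p_ng_n
\ge\sum_{t=1}^T\big(M_{\min}f_{t,\min}+c_{t,\min}D_t\big),
\]
and \eqref{eq:ratio} follows from $\bs f_t\tr\bs1\le Mf_{t,\max}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:asym}]
Divide the numerator and denominator on the right of \eqref{eq:ratio} by $T$.
The numerator is then bounded. The denominator is at least the average of
$c_{t,\min}D_t$ over $t\le T$, which tends to infinity.
\end{proof}

\section{Computations for the Examples}\label{app:examples}

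\paragraph{Example \ref{ex:tight}.}
The allocation is forced to equal the demand, so the peak loads at the three
nodes are $\bs e^{MS}=(0,1,3)$ and $\bs e^{TS}=(0,3,3)$. They are integer, so
\eqref{eq:below} and \eqref{eq:feasible} give $z^K=\mathbb F(\bs e^K)$. In
particular, the bounds through $\mathbb F$ in Corollary \ref{cor:sharp} are
exact. The leaf costs are $(f+50c,\,3f+150c)$ in the multistage model and
$(3f+50c,\,3f+150c)$ in the two-stage model. At level $1/2$, the CVaR of two
equally likely costs is the larger one, which is the same in both models. The
means differ by $f$, so ${\rm VMS_R}=(1-\lambda)f$. In ${\rm VMS_R^{LB}}$, the
first sum equals $(1-\lambda)f$ and the second is nonnegative. Together with
${\rm VMS_R^{LB}}\le{\rm VMS_R}$, this forces equality.

\paragraph{Example \ref{ex:growth}.}
The total load is $1$ in every period, so the LP relaxation costs at least $T$.
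Equality holds exactly when facility $i$ serves only site $i$ and the capacity
is $(1/2,1/2)$ throughout. Step (a) rounds this to $(1,1)$. Step (b) keeps the
allocation, which is the only one of zero cost. Hence $Z_k=2T$ for all $k\ge1$.
The constant plan $(1,0)$, with facility $1$ serving both sites, is feasible
and costs $3/2$ per period. Thus $z^K\le3T/2$ and $Z_k/z^K\ge4/3$.

\end{document}
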